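# The Complexity of Conditional Stochastic Optimization: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dimension-free oracle complexity of conditional stochastic optimization, where the objective averages a nonlinear outer function of a conditional mean. The complexity is governed by the Hölder smoothness $s$ of the outer function. For nonconvex problems with $2\le s\le3$, we prove that the optimal cost of finding an $\varepsilon$-stationary point in a single pass is of order
$$\varepsilon^{-\max\{3,\ (s+2)/(s-1)\}},$$
up to logarithmic factors at $s=5/2$. Under the usual assumption of a Lipschitz gradient, the cost is therefore $\Theta(\varepsilon^{-4})$, even though every sample function is smooth. The variance-reduced exponent 3 of ordinary stochastic optimization is attainable exactly when $s\ge5/2$. Polylogarithmically many passes do not change these exponents. For convex and strongly convex problems with $1\le s<2$, the optimal costs are $\Theta(\varepsilon^{-4/s})$ and $\Theta(\varepsilon^{1-4/s})$, with no restriction on the algorithm.

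## 1 Introduction

Meta-learning, instrumental variable regression and Bellman residual minimization all apply a loss to a quantity that is itself an expectation. Conditional stochastic optimization (CSO) describes these problems by the objective
$$F(x)=\mathbb E_\xi\, f_\xi\big(\bar g(x;\xi)\big),\qquad \bar g(x;\xi)=\mathbb E\big[g(x;\xi,\eta)\mid\xi\big].\tag{1}$$
In model-agnostic meta-learning (Finn et al., 2017), the outer sample $\xi$ is a task, the inner sample $\eta$ is an example from that task, and $g$ is an adaptation step.

An algorithm must estimate $\bar g$ from finitely many inner samples. Since $f_\xi$ is nonlinear, the resulting gradient estimate is biased. This paper determines how much the removal of that bias costs.

### 1.1 Motivation

In ordinary stochastic optimization with smooth sample functions, variance reduction lowers the cost of finding an $\varepsilon$-stationary point from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ (Fang et al., 2018). The latter rate is optimal under mean-square smoothness (Arjevani et al., 2023).

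For CSO with Lipschitz and smooth $f_\xi$ and $g$, the first bounds were $\varepsilon^{-6}$ and $\varepsilon^{-5}$. Debiasing reduced them to $\tilde O(\varepsilon^{-4})$, and further under additional regularity. This progress raises the question of whether the nested expectation has any intrinsic cost. The same question arises for convex problems with a merely Lipschitz outer function. There the known upper bound is $\varepsilon^{-4}$, while ordinary stochastic optimization supplies a lower bound of only $\varepsilon^{-2}$.

We show that nesting has a polynomial cost in both cases, and we find the smoothness at which that cost disappears.

### 1.2 Related work

Hu et al. (2020) analyzed gradient methods based on a single inner average. They obtained the rates $\varepsilon^{-6}$ and $\varepsilon^{-5}$ above. For Lipschitz outer functions they obtained $\varepsilon^{-4}$ under convexity and $\tilde O(\varepsilon^{-3})$ under strong convexity. Their lower bounds concern an abstract oracle that returns biased gradients, so they do not constrain methods that combine inner samples differently.

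Multilevel Monte Carlo (Giles, 2015) is one such method. Blanchet et al. (2017) applied it to compositional objectives. Hu et al. (2021) used it for smooth CSO and reached $\tilde O(\varepsilon^{-1})$, $\tilde O(\varepsilon^{-2})$ and $\tilde O(\varepsilon^{-4})$ in the strongly convex, convex and nonconvex cases. Goda and Kitade (2023) built unbiased gradients with finite variance from antithetic differences. Şen et al. (2026) treat several nested conditional expectations.

Two works go below $\varepsilon^{-4}$. He and Kasiviswanathan (2023) reach $\varepsilon^{-3.5}$ by extrapolation, assuming several bounded higher derivatives. Hu et al. (2024) reach $\tilde O(\varepsilon^{-3})$ by adding variance reduction to a multilevel estimator, a route that requires the estimator to be Lipschitz in mean square. Our lower bound shows that a Lipschitz outer gradient alone cannot support that rate.

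Our nonconvex construction builds on the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2023). It also uses a phenomenon from functional estimation: in high dimension, $m$ observations cannot resolve how a functional varies at scales below $m^{-1/2}$ (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). The new step is a chain in which all access to the next link passes through a term of bounded amplitude. Such a term can be hidden at that scale.

### 1.3 Notation

**Norms.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and higher derivatives.

**Asymptotic notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $s$, as do $c$ and $C$. No constant depends on a dimension. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and set $\bar s=s\wedge2$. Throughout, $\varepsilon$ is below a sufficiently small constant.

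### 1.4 Outline and contributions

1. Section 2 defines the model and bounds the size and the Lipschitz constant of each bias correction.
2. Section 3 gives a single-pass algorithm that tracks each correction on its own time scale. It attains the exponent 3 as soon as $s\ge5/2$.
3. Section 4 proves the matching lower bound, which is our main result. It separates smooth CSO from ordinary stochastic optimization.
4. Section 5 determines the convex and strongly convex exponents.

## 2 Bias in Conditional Stochastic Optimization

### 2.1 Problem class and oracle model

Let $g(\cdot;\xi,\eta):\mathbb R^d\to\mathbb R^q$ have Jacobian $J$, and let $f_\xi:\mathbb R^q\to\mathbb R$. We assume that $F$ is finite and fix $s\in[1,3]$.

**Assumption 1.** For all $\xi,\eta,x,y$,
$$\|J(x;\xi,\eta)\|\le1,\qquad \|J(x;\xi,\eta)-J(y;\xi,\eta)\|\le\|x-y\|,$$
and $\mathbb E[\|g(x;\xi,\eta)-\bar g(x;\xi)\|^4\mid\xi]\le1$.

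**Assumption 2.** There are numbers $B_\xi$ with $\mathbb EB_\xi^2\le1$ such that
$$\|\nabla f_\xi(u)\|\le B_\xi,\qquad \|\nabla f_\xi(u)-\nabla f_\xi(w)\|\le B_\xi\|u-w\|^{\bar s-1}.$$
If $s>2$, then also $\|\nabla^2f_\xi(u)-\nabla^2f_\xi(w)\|\le B_\xi\|u-w\|^{s-2}$.

The usual Lipschitz and smooth settings correspond to $s=1$ and $s=2$, with $B_\xi\equiv1$.

Samples are accessed as black boxes. Each of the following operations costs one unit:

- drawing an outer sample;
- drawing an inner sample for a given outer sample;
- evaluating $(g,J)$ for a drawn pair $(\xi,\eta)$ at any point;
- evaluating $(f_\xi,\nabla f_\xi)$ for a drawn $\xi$ at any point.

Algorithms may be adaptive and randomized. They have unlimited computation and may remember every answer. An algorithm *succeeds with budget $Q$* if, on every instance in every dimension, it uses at most $Q$ operations and meets its goal with probability at least $2/3$.

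For the nonconvex lower bound we also measure the reuse of outer samples. An *$(M,K)$-algorithm* operates only on outer samples that are currently active. It keeps at most $M$ of them active at once and activates each at most $K$ times. An active sample and its inner samples may be queried adaptively at arbitrarily many points.

We call the case $M=K=1$ *single-pass*. It includes minibatch gradient methods and their recursive variance-reduced and multilevel versions, since a fresh minibatch can be processed one outer sample at a time. Training for $K$ epochs on stored data is a $(1,K)$-algorithm.

### 2.2 Corrections to the plug-in objective

Let $F_m$ be the expectation of the objective obtained from (1) by replacing $\bar g$ with an average of $m$ inner samples. Set $D_0(x)=\nabla_x f_\xi(g(x;\xi,\eta))$.

For $\ell\ge1$, draw $\xi$ and two conditionally independent inner batches of size $2^{\ell-1}$. Let $a(x)$ and $b(x)$ be the averages of $g$ over these batches, and define
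$$D_\ell(x)=\nabla_x\Big[f_\xi\Big(\frac{a(x)+b(x)}2\Big)-\frac{f_\xi(a(x))+f_\xi(b(x))}2\Big].$$
This is the antithetic multilevel difference, or equivalently the half-sample correction of Quenouille (1949). It costs $O(2^\ell)$ operations, and
$$\sum_{\ell=0}^L\mathbb ED_\ell(x)=\nabla F_{2^L}(x).$$

Put $\sigma_\ell=2^{-(s-1)\ell/2}$ and $\lambda_\ell=2^{-(s-2)\ell/2}$.

**Lemma 2.1.** Under Assumptions 1 and 2,
$$|F_m(x)-F(x)|\lesssim m^{-\bar s/2},\qquad \mathbb E\|D_\ell(x)\|^2\lesssim\sigma_\ell^2.$$
If $s\ge2$, then also
$$\|\nabla F_{2^L}(x)-\nabla F(x)\|\lesssim\sigma_L,\qquad \mathbb E\|D_\ell(x)-D_\ell(y)\|^2\lesssim\lambda_\ell^2\|x-y\|^2.$$

At $s=2$, the bound on the size of a correction decays with $\ell$, but the bound on its Lipschitz constant does not. Thus expensive corrections may have to be recomputed frequently.

## 3 Variance Reduction on Separate Time Scales

In this section and the next, $s\in[2,3]$ and $F(0)-\inf F\le1$. The goal is to output $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$. Define
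$$\gamma(s)=\max\Big\{3,\frac{s+2}{s-1}\Big\}.$$

We keep one recursive estimator, in the style of Fang et al. (2018), for each level. Let $\delta=c\varepsilon$, and let $L$ be the least integer with $\sigma_L\le\delta$. For $0\le\ell\le L$, choose tolerances $\delta_\ell$ proportional to $2^{(5-2s)\ell/6}$ with $\sum_\ell\delta_\ell=\delta$. Set
$$n_\ell=\lceil\sigma_\ell/\delta_\ell\rceil,\qquad h_\ell=\delta_\ell/\lambda_\ell,\qquad h=\min_\ell h_\ell,\qquad k_\ell=\lfloor h_\ell/h\rfloor.$$

Start from $x_0=0$ and let $I=\lceil1/(\delta h)\rceil$. At iteration $t=0,\dots,I-1$, update the estimate $v_\ell$ of each level as follows.

1. If $n_\ell k_\ell$ divides $t$, reset $v_\ell$ to the average of $n_\ell^2$ fresh copies of $D_\ell(x_t)$.
2. Otherwise, if $k_\ell$ divides $t$, add to $v_\ell$ the average of $n_\ell$ fresh copies of $D_\ell(x_t)-D_\ell(x_{t-k_\ell})$. Each difference uses the same samples at both points.
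3. Otherwise, leave $v_\ell$ unchanged.

With $v=\sum_\ell v_\ell$, set $x_{t+1}=x_t-hv/\|v\|$, or stay in place if $v=0$. The output is chosen uniformly from $x_0,\dots,x_{I-1}$.

**Theorem 3.1.** This single-pass algorithm succeeds with budget $O(\varepsilon^{-\gamma(s)})$ if $s\ne5/2$, and with budget $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ if $s=5/2$.

At a given tolerance, the cost of tracking level $\ell$ is proportional to
$$2^\ell\sigma_\ell\lambda_\ell=2^{(5-2s)\ell/2}.$$
The finest level dominates when $s<5/2$, and the coarsest dominates when $s>5/2$.

## 4 A Matching Lower Bound

**Theorem 4.1.** Let $s\in[2,3]$, $K\ge1$ and $1\le M\le c/\varepsilon$. Every $(M,K)$-algorithm that succeeds with budget $Q$ satisfies
$$Q\gtrsim\frac{\varepsilon^{-\gamma(s)}}{M^2K}.$$
The hard instances have affine inner maps and dimensions polynomial in $1/\varepsilon$. For $s\le5/2$, they satisfy Assumption 2 with $B_\xi\equiv1$.

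The exponent $(s+2)/(s-1)$ is the new part of this bound. The exponent 3 is that of Arjevani et al. (2023), which we recover within our model.

The hard objective descends along $T$ hidden directions, with a flat region before each descent. A small term reveals the direction that leads out of the current flat region. That term is visible only when the outer function is evaluated within distance $r$ of the true conditional mean. Locating the mean this accurately takes about $r^{-2}$ inner samples.

Smoothness permits the hidden term a gradient of order $r^{s-1}$, so we take $r^{s-1}\asymp\varepsilon$. Each descent lowers the objective by about $\varepsilon r$, which leaves room for $T\asymp1/(\varepsilon r)$ descents. One outer sample reveals only a few consecutive directions. The total cost is therefore of order
$$Tr^{-2}\asymp\varepsilon^{-(s+2)/(s-1)}.$$

**Corollary 4.2.** Suppose that all outer and inner sample functions are uniformly Lipschitz and have uniformly Lipschitz derivatives, as in Assumptions 1 and 2 with $s=2$ and $B_\xi\equiv1$. Then the optimal single-pass budget is $\Theta(\varepsilon^{-4})$.

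The hard instance has the form of a one-step meta-learning objective. Its inner map is $(x,v)\mapsto(x,r\eta)$, which is a unit gradient step on the adaptation loss $\frac12\|v-r\eta\|^2$. The function $f_\xi$ serves as the evaluation loss.

The construction also limits what extrapolation can do with small inner batches. This conclusion needs no restriction on reuse.

**Corollary 4.3.** Let $s\in[2,3]$. An algorithm that draws at most $c\varepsilon^{-2/(s-1)}$ inner samples per outer sample cannot succeed with any dimension-independent budget.

The algorithm of Section 3 uses at most $2^L\asymp\varepsilon^{-2/(s-1)}$ inner samples per outer sample. Its largest inner batch is therefore optimal as well.

## 5 Convex and Strongly Convex Objectives

We now assume that every $F_m$ is convex, as holds when $f_\xi$ is convex and $g$ is affine. For a known $\mu\in[0,1/5]$, the goal is to minimize $F(x)+\frac\mu2\|x\|^2$ over the unit ball to within $\varepsilon$.

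**Theorem 5.1.** Let $s\in[1,3]$. Every successful algorithm, with arbitrary reuse of samples, has budget
$$Q\gtrsim\frac{\varepsilon^{1-4/\bar s}}{\mu\vee\varepsilon}.$$
This holds even if the outer function is known and the samples are observed directly. A single-pass algorithm attains the bound up to a constant if $s\ne2$, and up to a factor $O(\log^2(1/\varepsilon))$ if $s=2$.

The upper bound applies the randomized multilevel method of Hu et al. (2021) to Lemma 2.1. Our contribution is the lower bound. At $s=1$, it shows that no debiasing scheme improves the exponents 4 and 3 of Hu et al. (2020).

## 6 Conclusions and Open Questions

Nesting increases the complexity exponent of convex optimization exactly when $s<2$. For smooth nonconvex optimization with polylogarithmic $M$ and $K$, it does so exactly when $s<5/2$.

Our nonconvex lower bound weakens as $M$ and $K$ grow. We do not know whether polynomially large reuse of outer samples can beat $\varepsilon^{-4}$ at $s=2$ without a dependence on dimension. We also leave open the logarithmic factors at the two thresholds and the nonconvex problem for $s<2$.

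## A Organization of the appendices

Appendix B proves the estimates for the corrections and the nonconvex upper bound. Appendix C constructs the hard objective, and Appendix D analyzes algorithms on it. Appendix E treats convex problems.

## B Proof of Lemma 2.1 and Theorem 3.1

*Proof of Lemma 2.1.* Condition on $\xi$ and normalize $B_\xi=1$. The unconditional bounds then follow from $\mathbb EB_\xi^2\le1$. Write $\psi=\nabla f_\xi$.

Let $\hat g_m$ be an average of $m$ inner samples. Expanding the fourth moment of a sum of independent centered vectors gives
$$\mathbb E\|\hat g_m-\bar g\|^4\lesssim m^{-2}.\tag{2}$$
In the expansion of $f_\xi(\hat g_m)$ at $\bar g$, the linear term has mean zero and the remainder is at most $\|\hat g_m-\bar g\|^{\bar s}$. This proves the bound on $F_m-F$.

The claims about $D_0$ follow directly from the assumptions. For $\ell\ge1$, put $n=2^{\ell-1}$ and $w=(a+b)/2$, and let $J_a,J_b$ be the Jacobians of $a,b$. Then
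$$D_\ell=\tfrac12J_a^\top[\psi(w)-\psi(a)]+\tfrac12J_b^\top[\psi(w)-\psi(b)].\tag{3}$$

*Size.* Let $e=\|a-\bar g\|+\|b-\bar g\|$. If $s\le2$, then (3) gives $\|D_\ell\|\lesssim e^{s-1}$, and (2) proves the claim.

If $s>2$, expand $\psi$ at $\bar g$. With $A=\nabla^2f_\xi(\bar g)$,
$$D_\ell=-\tfrac14(J_a-J_b)^\top A(a-b)+O(e^{s-1}).$$
Pair the samples of the two batches to write $J_a-J_b=n^{-1}\sum_iW_i$ and $a-b=n^{-1}\sum_iz_i$. The pairs $(W_i,z_i)$ are independent and centered, with $\|W_i\|\le2$ and $\mathbb E\|z_i\|^2\le2$.

Consider $\sum_{i,j}W_i^\top Az_j$. Its diagonal part has $L_2$ norm $O(n)$ by the triangle inequality. Two off-diagonal terms are orthogonal in $L_2$ unless they have the same unordered pair of indices, so the off-diagonal part also has norm $O(n)$. Therefore
$$\mathbb E\|D_\ell\|^2\lesssim n^{-2}+n^{-(s-1)}\lesssim\sigma_\ell^2.$$

*Gradient bias.* Let $s\ge2$, and let $\hat J_m$ be the Jacobian of $\hat g_m$. By (2),
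$$\nabla F_m-\nabla F=\mathbb E\,\hat J_m^\top[\psi(\hat g_m)-\psi(\bar g)]\longrightarrow0.$$
Hence $\|\nabla F-\nabla F_{2^L}\|\le\sum_{\ell>L}\|\mathbb ED_\ell\|\lesssim\sigma_L$.

*Increments.* For $s=2$, each plug-in gradient is 2-Lipschitz, which suffices. For $s>2$, any vectors $u,u',z,z'$ satisfy
$$\|\psi(u+z)-\psi(u)-\psi(u'+z')+\psi(u')\|\le\|z\|^{s-2}\|u-u'\|+\|z-z'\|.$$
Indeed, the derivative of $u\mapsto\psi(u+z)-\psi(u)$ has norm at most $\|z\|^{s-2}$, and $\psi$ is 1-Lipschitz.

Apply this inequality in (3), with primes denoting evaluation at $y$. Since $a,b,J_a,J_b$ are 1-Lipschitz,
$$\|D_\ell(x)-D_\ell(y)\|\lesssim\big(\|a-b\|+\|a-b\|^{s-2}\big)\|x-y\|+\|(a-b)-(a'-b')\|.$$
The last vector is an average of $n$ independent centered vectors of norm at most $2\|x-y\|$. The mean square of the right side is thus $O\big((n^{-1}+n^{-(s-2)})\|x-y\|^2\big)$, as required. ∎

*Proof of Theorem 3.1.* Between consecutive updates of level $\ell$, the iterate moves at most $k_\ell h\le h_\ell$. At an update time, the error of $v_\ell$ is the sum of one reset error and fewer than $n_\ell$ increment errors. These are martingale differences, so Lemma 2.1 gives
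$$\mathbb E\|v_\ell-G_\ell(x_t)\|^2\lesssim\frac{\sigma_\ell^2}{n_\ell^2}+n_\ell\frac{\lambda_\ell^2h_\ell^2}{n_\ell}\lesssim\delta_\ell^2,$$
where $G_\ell(x)=\mathbb ED_\ell(x)$. The map $G_\ell$ is $O(\lambda_\ell)$-Lipschitz, so it changes by $O(\delta_\ell)$ before the next update. Summing over levels and adding the gradient bias shows that
$$\mathbb E\|v-\nabla F(x_t)\|\lesssim\delta$$
at every iteration.

The gradient of $F$ is 2-Lipschitz. Therefore
$$F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2h\|v-\nabla F(x_t)\|+h^2.$$
Sum over $t$ and use $Ih\ge1/\delta$ and $h\le h_0\le\delta$. This gives $\mathbb E\|\nabla F(\hat x)\|\lesssim\delta$. Markov's inequality proves success when $\delta/\varepsilon$ is a small enough constant.

It remains to count operations. Since $\sigma_\ell\ge\delta/2$ for $\ell\le L$, we have $n_\ell\lesssim\sigma_\ell/\delta_\ell$. In particular, $n_\ell h_\ell\lesssim\sigma_\ell/\lambda_\ell\le1$. Level $\ell$ has $O(1+1/(\delta h_\ell))$ updates, of which one in every $n_\ell$ is a reset. Its cost is at most a constant times
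$$2^\ell\Big(n_\ell^2+\frac{n_\ell}{\delta h_\ell}\Big)\lesssim\frac{2^\ell\sigma_\ell\lambda_\ell}{\delta\,\delta_\ell^2}.$$
By the choice of $\delta_\ell$, the total cost is
$$O\Big(\delta^{-3}\Big[\sum_{\ell=0}^L2^{(5-2s)\ell/6}\Big]^3\Big).$$
Substituting $2^L\asymp\delta^{-2/(s-1)}$ gives the stated bounds. ∎

## C Construction of the Hard Objective

Fix three infinitely differentiable functions on $\mathbb R$ with the following properties.

- $\kappa$ is nonincreasing, equals 1 on $(-\infty,0]$, and vanishes on $[1,\infty)$.
- $\beta$ is nonnegative, is supported in $[-2,2]$, and has $\beta'=1$ on $[-1,1]$.
- $\phi$ is nondecreasing, vanishes on $[-1/2,1/2]$, and is constant on $[5,\infty)$. On $(-\infty,-1]\cup[1,4]$ it has $\phi'=1+\sup|\beta'|$.

For $y\in\mathbb R^T$, define
$$S(y)=\sum_{t=1}^T\phi(y_t),\qquad H_t(y)=\beta(y_t)\,\kappa\Big(\sum_{j<t}(4-y_j)_+^4\Big),\qquad G=S+\sum_{t=1}^TH_t.$$

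**Lemma C.1.** These functions are three times continuously differentiable and have the following properties.

1. For every $b\in[0,1]^T$, the function $\sum_tb_tH_t$ and its first three derivatives are bounded by an absolute constant.
2. $S(0)=0$, $S\le CT$, $\|\nabla S\|\lesssim\sqrt T$, and $\|\nabla^2S\|+\|\nabla^3S\|\lesssim1$.
3. If $t$ is the first index with $y_t<4$, then $\partial_tG(y)\ge1$.

*Proof.* Put $P_t=\sum_{j<t}(4-y_j)_+^4$. Wherever $P_t\le1$,
$$\|\nabla P_t\|^2=16\sum_{j<t}(4-y_j)_+^6\le16.$$
There the second and third derivatives of $P_t$ are diagonal, with norms at most 12 and 24. Hence each $H_t$ has uniformly bounded derivatives through order three.

The support of $H_t$ lies in
$$\{y:\ |y_t|\le2,\ \ y_j\ge3\text{ for all }j<t\}.$$
These closed sets are pairwise disjoint, which proves the first claim. The second follows from the separability of $S$.

For the third claim, $H_j$ does not depend on $y_t$ when $j<t$, and it is nondecreasing in $y_t$ when $j>t$. Since $P_t(y)=0$, we get $\partial_tG\ge\phi'(y_t)+\beta'(y_t)\ge1$. ∎

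Let $U=(u_1,\dots,u_T)\in\mathbb R^{d\times T}$ have orthonormal columns. For a large absolute constant $C_1$, set $R=C_1\sqrt T$ and
$$\chi(x)=\kappa\Big(\frac{\|x\|^2}{R^2}-1\Big),\qquad \omega(x)=\frac{R^2}8\sqrt{1+\frac{\|x\|^2}{R^2}},\qquad \tilde F(x)=\omega(x)-\chi(x)G(U^\top x).$$

**Lemma C.2.** We have $\tilde F(0)-\inf\tilde F\lesssim T$. Moreover, $\|\nabla\tilde F(x)\|\ge1/2$ whenever $\|x\|>R$ or $\langle u_T,x\rangle<4$.

*Proof.* The first claim holds because $\omega$ is minimized at zero, $G(0)\ge0$, and $G\le CT$.

On the support of $\chi$, we have $|G(U^\top x)|\le C\sqrt TR$ and $\|\nabla\chi\|\le C/R$. Thus the gradient of $\chi(x)G(U^\top x)$ has norm at most $C\sqrt T$, with $C$ independent of $C_1\ge1$. If $\|x\|>R$, then $\|\nabla\omega(x)\|\ge R/12$. A large enough $C_1$ proves the claim in this region.

Suppose instead that $\|x\|\le R$ and $\langle u_T,x\rangle<4$. Then $\chi(x)=1$ and $\nabla\chi(x)=0$. At the first $t$ with $\langle u_t,x\rangle<4$, Lemma C.1 gives
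$$-\langle u_t,\nabla\tilde F(x)\rangle\ge1-\frac{\langle u_t,x\rangle}{8\sqrt{1+\|x\|^2/R^2}}\ge\frac12.\qquad∎$$

We now realize a rescaling of $\tilde F$ as a CSO objective. Fix an integer $m\ge1$ and a probability $p\in(0,1]$. For a small constant $c_1$, put
$$r=\frac1{4\sqrt m},\qquad T=\Big\lfloor\frac{c_1}{\varepsilon r}\Big\rfloor.$$
The outer sample $\xi=(\theta,\zeta,b_1,\dots,b_T)$ has independent components
$$\theta\sim\mathcal N(0,8I_d/d),\qquad \zeta\sim\mathrm{Bernoulli}(p),\qquad b_t\sim\mathrm{Bernoulli}\big(1/(16M)\big).$$
The inner sample is $\eta\sim\mathcal N(\theta,8mI_d/d)$. For $x,v\in\mathbb R^d$, define
$$\tilde f_\xi(x,v)=\omega(x)-\chi(x)\Big[\sum_{t=1}^T\phi(\langle u_t,x\rangle)+\frac{16M\zeta}p\,\kappa(\|v-\theta\|^2)\sum_{t=1}^Tb_tH_t(U^\top x)\Big].\tag{4}$$
The instance is
$$g(x;\xi,\eta)=(x,r\eta),\qquad f_\xi(u)=4\varepsilon r\,\tilde f_\xi(u/r).$$

**Lemma C.3.** The objective of this instance is $F(x)=4\varepsilon r\tilde F(x/r)$, and $F(0)-\inf F\le1$. There is a constant $c_0>0$ such that Assumptions 1 and 2 hold whenever
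$$\varepsilon M\le c_0\sqrt p\;r^{s-1}.\tag{5}$$
If also $p=1$, one may take $B_\xi\equiv1$.

*Proof.* The formula for $F$ follows from $\bar g=(x,r\theta)$, $\kappa(0)=1$ and $\mathbb E[16M\zeta b_t/p]=1$. Lemma C.2 bounds the initial gap by $C\varepsilon rT\le1$.

The Jacobian of $g$ is constant and has norm one. The fourth central moment of $g$ is at most $3(8mr^2)^2=3/4$. Thus Assumption 1 holds.

Let $\Lambda_\xi=1+M\zeta/p$. For $1\le k\le3$, we have $\|\nabla^k\chi\|\lesssim R^{-k}$ and $\|\nabla^k\omega\|\lesssim R^{2-k}$. Also $|S(U^\top x)|\lesssim\sqrt TR$ on the support of $\chi$. Lemma C.1 and the product rule give
$$\|\nabla\tilde f_\xi\|\lesssim\sqrt T+\Lambda_\xi,\qquad \|\nabla^2\tilde f_\xi\|+\|\nabla^3\tilde f_\xi\|\lesssim\Lambda_\xi.$$
The Hessian is bounded and Lipschitz, so it is $(s-2)$-Hölder with constant $O(\Lambda_\xi)$. After rescaling, the inequalities of Assumption 2 hold with
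$$B_\xi=C\big(\sqrt{\varepsilon/r}+\varepsilon\Lambda_\xi r^{1-s}\big).$$
Since $\mathbb E\Lambda_\xi^2\le4M^2/p$, condition (5) gives $\mathbb EB_\xi^2\lesssim c_0+c_0^2$. This is at most one for small $c_0$. When $p=1$, the number $B_\xi$ is deterministic. ∎

## D Proof of Theorem 4.1 and Its Corollaries

**Lemma D.1.** Consider an $(M,K)$-algorithm whose budget satisfies
$$Q\le\frac{MT}K\max\Big\{m,\frac1{8p}\Big\}.\tag{6}$$
For $d$ a sufficiently large polynomial in $Q$ and $T$, there is a matrix $U$ for which its output has $\|\nabla F(\hat x)\|\ge2\varepsilon$ with probability at least $1/2$.

*Proof.* Draw $U$ uniformly among matrices with orthonormal columns. We divide all query points and the output by $r$, so that outer queries are made to $\tilde f_\xi$. Inner queries reveal only $\eta$.

*Step 1: a simulated oracle.* Call an outer sample *open* if $\zeta=1$ and more than $m$ inner samples have been drawn for it. The simulation keeps a counter $\tau$, initially zero.

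After every operation or activation, it inspects the bits $b_{\tau+1}$ of the active open samples one at a time, skipping bits already inspected. On finding a one, it increases $\tau$ and repeats. It stops when $\tau=T$ or when all these bits are zero.

The simulation answers an outer query using (4), with both sums restricted to $t\le\tau$. If the queried sample is not open, it omits the second sum altogether.

Define two bad events in the simulated run.

- $E_1$: some outer query or the output has $\|x\|\le2R$ and $|\langle u_t,x\rangle|\ge1/2$ for an index $t$ larger than the current $\tau$.
- $E_2$: some outer query, made to a sample with at most $m$ inner draws, has $\|v-\theta\|\le1$.

Outside $E_1\cup E_2$, the true and simulated functions agree in a neighborhood of every query. If $\|x\|>2R$, this holds because $\chi$ vanishes nearby. Otherwise $|\langle u_t,x\rangle|<1/2$ for all $t>\tau$. The omitted $\phi$ terms then vanish nearby, as does $H_t$ for every $t>\tau+1$. If the sample is open, the remaining omitted term has $b_{\tau+1}=0$. If it is not open, either $\zeta=0$ or $\kappa(\|v-\theta\|^2)$ vanishes nearby. By induction over the operations, the true and simulated runs coincide outside $E_1\cup E_2$.

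*Step 2: the bad events are rare.* Up to any given time, the simulation reads $U$ only through $u_1,\dots,u_\tau$. Given these vectors and the history, each later $u_t$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound give
$$\mathbb P(E_1)\le\frac{16R^2T(Q+1)}{d-T}.$$

Now fix one outer sample. Until its $(m+1)$st inner draw, the simulation depends on its parameter $\theta$ only through its first $m$ inner samples. Condition on those $m$ samples and on all randomness other than $\theta$ and this sample's later inner draws. Then $\theta$ is Gaussian with covariance $4I_d/d$, and the queries made before that draw are fixed.

An isotropic Gaussian gives a ball the most mass when the ball is centered at its mean. Each such query therefore satisfies $\|v-\theta\|\le1$ with probability at most $\mathbb P(\chi_d^2\le d/4)\le4/d$. A union bound over samples and queries gives $\mathbb P(E_2)\le4Q^2/d$.

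Choose $d$ so that $\mathbb P(E_1\cup E_2)\le1/4$.

*Step 3: the counter advances slowly.* Answers involve only bits with index at most $\tau$, whereas inspections involve index $\tau+1$. A bit has therefore not influenced the run before it is inspected. The inspected bits, in order, are an initial segment of an i.i.d. Bernoulli$(1/(16M))$ sequence.

Let $N$ be the number of samples that become open. At most $M$ samples are active when $\tau$ takes a new value. Every other inspection is caused by a sample becoming both active and open, which happens at most $K$ times per sample. Hence there are at most $MT+KN$ inspections.

We have $N\le Q/m$. Also $\mathbb EN\le pQ$, since every open sample has $\zeta=1$. Under (6), one of these two bounds gives
$$\mathbb P(KN>MT)\le1/8.$$
The first $2MT$ bits of the sequence contain $T/8$ ones in expectation. By Markov's inequality, they contain at least $T$ ones with probability at most $1/8$. Consequently $\mathbb P(\tau=T)\le1/4$.

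*Step 4: conclusion.* With probability at least $1/2$, the counter ends below $T$ and neither bad event occurs. The rescaled output then has $\|x\|>2R$ or $\langle u_T,x\rangle<1/2$. Lemmas C.2 and C.3 give $\|\nabla F(\hat x)\|\ge2\varepsilon$. This probability is an average over $U$, so the bound holds for some fixed $U$. ∎

*Proof of Theorem 4.1.* We apply Lemma D.1 with two choices of parameters.

First take $p=1$, and let $m$ be the largest integer satisfying (5). Since $\varepsilon M$ is sufficiently small,
$$m\asymp(\varepsilon M)^{-2/(s-1)},\qquad T\asymp\sqrt m/\varepsilon.$$
A successful algorithm must have
$$Q>\frac{MTm}K\asymp\frac{M^{1-3/(s-1)}}K\,\varepsilon^{-(s+2)/(s-1)}\ge\frac{\varepsilon^{-(s+2)/(s-1)}}{M^2K}.$$
This instance has $B_\xi\equiv1$ and proves the theorem for $s\le5/2$.

Next take $m=1$ and $p=(16\varepsilon M/c_0)^2\le1$. Then $r=1/4$, condition (5) holds, and $T\asymp1/\varepsilon$. A successful algorithm must have
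$$Q>\frac{MT}{8pK}\asymp\frac{\varepsilon^{-3}}{MK}.$$
This proves the theorem for $s\ge5/2$. ∎

Corollary 4.2 combines Theorems 3.1 and 4.1 at $s=2$.

*Proof of Corollary 4.3.* Use the first instance above with the construction parameter $M$ equal to one, so that $m\asymp\varepsilon^{-2/(s-1)}$. If no outer sample receives more than $m$ inner draws, then none opens and $\tau$ remains zero. Steps 1, 2 and 4 of Lemma D.1 use neither the restriction on reuse nor (6). They show that the algorithm fails once $d$ is large enough in terms of its budget. ∎

## E Proof of Theorem 5.1

*Upper bound.* We use the standard guarantee for projected stochastic gradient descent with averaging (Nemirovski et al., 2009; Lacoste-Julien et al., 2012). Suppose a function on the unit ball is $\mu$-strongly convex, where $\mu\ge0$, and has unbiased stochastic gradients with second moment at most $V$. Then $n$ steps achieve expected error
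$$O\big(\sqrt{V/n}\ \wedge\ V/(\mu n)\big).$$

By Lemma 2.1, we can choose $2^L\asymp\varepsilon^{-2/\bar s}$ so that $|F_{2^L}-F|\le\varepsilon/4$ everywhere. Draw $\ell\in\{0,\dots,L\}$ with probability $\pi_\ell\propto2^{-s\ell/2}$. The vector $D_\ell(x)/\pi_\ell+\mu x$ is an unbiased gradient of $F_{2^L}(x)+\frac\mu2\|x\|^2$. Its second moment and its expected cost are both $O(Z)$, where
$$Z=\sum_{\ell=0}^L2^{(1-s/2)\ell}.$$

Expected error $\varepsilon/12$ for this function is therefore reached at expected cost
$$O\Big(\frac{Z^2}{\varepsilon(\mu\vee\varepsilon)}\Big).$$
Abort if the cost would exceed six times this bound. Two applications of Markov's inequality show that, with probability at least $2/3$, the run finishes with error at most $\varepsilon/2$. Its error for the original objective is then at most $\varepsilon$.

Finally, $Z^2$ is of order $\varepsilon^{2-4/s}$ for $s<2$, of order $\log^2(1/\varepsilon)$ for $s=2$, and bounded for $s>2$.

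*Lower bound.* We use Assouad's method. Define $r\le1$ by $r^{\bar s}=200\varepsilon$, and set
$$d=\Big\lfloor r^{-2}\wedge\frac{r^{\bar s-2}}{5\mu}\Big\rfloor\asymp\frac{r^{\bar s-2}}{\mu\vee\varepsilon},\qquad
f(u)=\begin{cases}\frac12r^{s-1}\sqrt{r^2+u^2},&s\le2,\\[2pt] \frac12\sqrt{1+u^2},&s>2.\end{cases}$$
For $s\le2$, we have $|f'|\le1/2$ and
$$|f'(u)-f'(w)|\le r^{s-1}\wedge\big(r^{s-2}|u-w|\big)\le|u-w|^{s-1}.$$
For $s>2$, the first three derivatives of $f$ are bounded by $1/2$. In both cases, $f$ is convex, satisfies Assumption 2, and has $f(r)-f(0)\ge r^{\bar s}/5$.

For $\theta\in\{-r,r\}^d$, let $\xi$ be uniform on $\{1,\dots,d\}$, let $\eta\sim\mathcal N(\theta_\xi,1/2)$, and put $g(x;\xi,\eta)=x_\xi-\eta$. Assumption 1 holds, and every $F_m$ is convex. The regularized objective is
$$\sum_{i=1}^d\varphi_i(x_i),\qquad \varphi_i(z)=\frac{f(z-\theta_i)}d+\frac{\mu z^2}2.$$

The minimizer of $\varphi_i$ lies between $0$ and $\theta_i$. Since $dr^2\le1$, the vector of these minimizers is feasible. Call coordinate $i$ *wrong* if $\hat x_i\theta_i\le0$. A wrong coordinate contributes excess at least
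$$\varphi_i(0)-\varphi_i(\theta_i)\ge\frac{r^{\bar s}}{5d}-\frac{\mu r^2}2\ge\frac{r^{\bar s}}{10d}.$$

Let $P_\theta$ be the law of the whole interaction. Let $N_i$ count the inner samples drawn for outer samples equal to $i$, and let $\theta^{(i)}$ be $\theta$ with its $i$th sign reversed. The chain rule for relative entropy gives
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(i)}})=4r^2\,\mathbb E_\theta N_i.$$
Since $\sum_iN_i\le Q$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over uniform $\theta$ and $i$, by $\sqrt{2r^2Q/d}$.

If $Q\le d/(200r^2)$, this average is at most $1/10$. The expected fraction of wrong coordinates is then at least $0.45$. That fraction is consequently at least $0.1$ with probability at least $0.35>1/3$, and in this event the excess is at least $r^{\bar s}/100=2\varepsilon$. The algorithm therefore fails for some $\theta$ unless
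$$Q>\frac d{200r^2}\asymp\frac{\varepsilon^{1-4/\bar s}}{\mu\vee\varepsilon}.\qquad∎$$
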